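# Minimax Trend Estimation for Uncorrelated Time Series in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study trend estimation in a separable Banach space $V$ when the errors are only known to be uncorrelated, with bounded moments of some order $p\ge 2$. For every convex symmetric class of trends and every linear target, the minimax risk is determined up to absolute constants by a deterministic modulus of continuity. For trends with a bounded, Lipschitz second derivative, the space affects the rate only through the effective sample size $n/d(V)^2$, where $d(V)$ is its Banach–Mazur distance to a Hilbert space. The Jackknife local linear estimators attain this rate at interior points and on interior intervals. If $V$ is not isomorphic to a Hilbert space, $n$ observations of a constant trend have exactly the same minimax risk as a single one. Moreover, the law of large numbers for bounded, second-order stationary white noise holds in $V$ if and only if $V$ is isomorphic to a Hilbert space.

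## 1 Introduction

Smoothing rests on the expectation that errors cancel when neighboring observations are averaged. For real-valued time series, this is justified by second-order theory: the variance of a weighted average is determined by the autocovariances, and it is small if they decay quickly. The same language of white noise, autocovariance operators and linear processes is used for series of curves and images (Bosq, 2000). The natural norm for such data, for instance the supremum norm or the $L^1$-norm, often does not come from an inner product.

Let $V\neq\{0\}$ be a real separable Banach space with norm $\|\cdot\|$, and consider the model
$$X_i=\mu\big(\tfrac in\big)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
with an unknown trend $\mu:[0,1]\to V$ and centered errors. Heinrichs (2025) extended local linear regression and its Jackknife version to this model. He showed that the estimation error equals a weighted average of the $\varepsilon_i$, up to a small remainder. That result does not restrict the dependence of the errors, so it leaves open whether the average is small and whether other estimators could do better. We answer both questions under the most favorable second-order assumption, namely that all autocovariances at non-zero lags vanish.

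Existing theory for dependent functional data mostly works in a specific function space (Kurisu, 2021; Dette and Wu, 2021) or controls more than autocovariances. Dedecker and Merlevède (2015) and Bigot (2023) impose conditions on conditional expectations in smooth Banach spaces. Heinrichs and Rodríguez (2026) combine physical dependence with an entropy condition. For independent errors, the size of averages is governed by the type of $V$, and a whole range of polynomial rates occurs (Hoffmann-Jørgensen and Pisier, 1976).

Uncorrelated random vectors in Banach spaces go back to Beck and Warren (1972); see Taylor (1978) for laws of large numbers in the identically distributed case and counterexamples in particular spaces. The closest earlier result is due to Kwapień (1972). It implies that an inequality $\mathbb E\|\sum_i\varepsilon_i\|^2\le C\sum_i\mathbb E\|\varepsilon_i\|^2$ for all uncorrelated sequences forces $V$ to be isomorphic to a Hilbert space. This excludes neither slower rates nor better, non-linear estimators.

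In a different line of work, Donoho and Liu (1991) and Donoho (1994) described minimax risks by a modulus of continuity, and Polyanskiy and Wu (2019) explained this by convex duality. These results concern real-valued functionals and independent or Gaussian observations. For vector-valued targets, Juditsky and Nemirovski (2018) obtain optimality up to logarithmic factors for special families of convex sets and norms.

In the following, we show that for uncorrelated errors a modulus of continuity gives the minimax risk in every space, for every convex symmetric class and every linear target. We derive sharp rates for local linear regression and a dichotomy: either the rates of the real line hold, or no estimator is uniformly consistent. To the best of our knowledge, these results are new. They are stated in Section 2, together with extensions to higher-order correlations and to spatially regular trends. Section 3 contains examples, and the proofs are deferred to Section 4.

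## 2 Methodology

We call centered, square integrable errors *white noise* if $\mathbb E[q(\varepsilon_i,\varepsilon_j)]=0$ for all $i\ne j$ and all bounded bilinear forms $q$ on $V$. For a trend $\mu$, write $\boldsymbol\mu=(\mu(\frac in))_{i=1}^n\in V^n$. The Banach–Mazur distance of $V$ to a Hilbert space is
$$d(V)=\inf\big\{\Delta:\ \|v\|\le|v|\le\Delta\|v\|\text{ on }V\text{ for some Hilbert norm }|\cdot|\big\}\in[1,\infty].$$
It is finite exactly if $V$ is isomorphic to a Hilbert space. We set $1/\infty=0$.

**Assumption 1.**

1. The errors are white noise with $\mathbb E\|\varepsilon_i\|^p\le1$ for all $i$, for a given $p\in[2,\infty]$. For $p=\infty$, this means $\|\varepsilon_i\|\le1$ almost surely.
2. The trend belongs to a non-empty convex class $\mathcal M=-\mathcal M$. The target is $T\mu$, where $T$ is a linear map from the span of $\mathcal M$ to a normed space $W$.
3. The kernel $K:\mathbb R\to[0,\infty)$ is symmetric and Lipschitz continuous, vanishes outside $[-1,1]$ and has integral $1$.

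The minimax risk is
$$\mathcal R_{n,p}(\mathcal M,T)=\inf_{\hat T}\ \sup_{\mu\in\mathcal M}\ \sup_{\varepsilon}\ \big(\mathbb E\|\hat T(X_1,\dots,X_n)-T\mu\|_W^2\big)^{1/2},$$
where $\hat T$ ranges over all measurable estimators and $\varepsilon$ over all errors satisfying part 1.

**Remark 2.** The moment bound $1$ is only a choice of scale. Whiteness means that $\mathbb E[\varepsilon_i\otimes\varepsilon_j]=0$ in the projective tensor product. If $V$ has the approximation property, for example a Schauder basis, this is equivalent to $\mathbb E[f(\varepsilon_i)g(\varepsilon_j)]=0$ for all $f,g\in V^*$ (Ryan, 2002, Chapter 4). Our lower bounds carry over to any larger class of errors. The upper bounds in Theorems 4 and 5 and Corollary 8 persist, up to a factor $\sqrt\Lambda$, if whiteness is weakened to
$$\operatorname{Var}\Big(\sum_iw_if(\varepsilon_i)\Big)\le\Lambda\sum_iw_i^2\operatorname{Var}\big(f(\varepsilon_i)\big)\qquad\text{for all }f\in V^*,\ w\in\mathbb R^n, \tag{2}$$
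with some $\Lambda\ge1$.

For a probability vector $\lambda$ and $x\in V^n$, let $\|x\|_\lambda=(\sum_i\lambda_i\|x_i\|^p)^{1/p}$ if $p<\infty$, and $\|x\|_\lambda=\max_i\|x_i\|$ if $p=\infty$. Consider forms $Q(x)=\sum_{i<j}q_{ij}(x_i,x_j)$, with bounded bilinear $q_{ij}$, that satisfy
$$Q(x)\ge-\|x\|_\lambda^2\qquad\text{for all }x\in V^n. \tag{3}$$
For any such pair $(Q,\lambda)$, we call $F(x)=\max\{Q(x),\|x\|_\lambda^2\}$ a *contrast*. Define the moduli of continuity
$$\omega(F)=\sup\{\|T\mu\|_W:\ \mu\in\mathcal M,\ F(\boldsymbol\mu)\le1\},\qquad\omega=\inf_F\omega(F).$$
A *minimum contrast estimator* is a measurable choice of $\hat\mu_F\in\mathcal M$ with
$$F(X-\hat{\boldsymbol\mu}_F)\le\inf_{\nu\in\mathcal M}F(X-\boldsymbol\nu)+\tfrac12 .$$

**Theorem 3.** Under parts 1 and 2 of Assumption 1, for every $n$,
$$\tfrac14\,\omega\le\mathcal R_{n,p}(\mathcal M,T)\le5\,\omega .$$
For each contrast $F$, a minimum contrast estimator exists, and $T\hat\mu_F$ has risk at most $5\,\omega(F)$.

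We now turn to local linear regression. With $u_i=\frac{i-nt}{nh}$ and $S_\ell=\frac1{nh}\sum_iu_i^\ell K(u_i)$, the estimators of Heinrichs (2025) have the closed form
$$\hat\mu_h(t)=\sum_{i=1}^n\frac{S_2-S_1u_i}{S_0S_2-S_1^2}\,\frac{K(u_i)}{nh}X_i,\qquad\widehat{D\mu}_h(t)=\sum_{i=1}^n\frac{S_0u_i-S_1}{S_0S_2-S_1^2}\,\frac{K(u_i)}{nh^2}X_i .$$
Their Jackknife versions are
$$\tilde\mu_n=2\hat\mu_{h_n/\sqrt2}-\hat\mu_{h_n},\qquad\widetilde{D\mu}_n=\frac{\sqrt2\,\widehat{D\mu}_{h_n/\sqrt2}-\widehat{D\mu}_{h_n}}{\sqrt2-1}.$$
Let $\mathcal M_0$ be the class of twice differentiable trends such that $D^2\mu$ is bounded by $1$ and Lipschitz continuous with constant $1$. Fix $J=[t_0,t_1]\subset(0,1)$, and let $T_k\mu$ be the restriction of $D^k\mu$ to $J$, measured in the norm $\sup_{t\in J}\|\cdot\|$. Put $\gamma=7$ if $t_0=t_1$ (pointwise loss) and $\gamma=8$ if $t_0<t_1$ (uniform loss), and define
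$$\tau_n(V)=\min\big\{1,\ (d(V)^2/n)^{1/\gamma}\big\}.$$

**Theorem 4.** Let Assumption 1 hold. There are constants $c,C,n_0>0$, depending only on $J$ and $K$, such that for all $V$, $p\in[2,\infty]$, $k\in\{0,1\}$ and $n\ge n_0$,
$$c\,\tau_n(V)^{3-k}\le\mathcal R_{n,p}(\mathcal M_0,T_k)\le C\,\tau_n(V)^{3-k}.$$
The upper bound is attained by $\tilde\mu_n$ and $\widetilde{D\mu}_n$ with $h_n=\min\{t_0,1-t_1\}\,\tau_n(V)$.

The constants can be identified for the class $\mathcal M_c\subset\mathcal M_0$ of all constant trends.

**Theorem 5.** For all $n$ and $p\in[2,\infty]$,
$$\frac1{1+\sqrt n/d(V)}\le\mathcal R_{n,p}(\mathcal M_c,T_0)\le\min\Big\{1,\frac{d(V)}{\sqrt n}\Big\}.$$
In particular, $\sqrt n\,\mathcal R_{n,p}(\mathcal M_c,T_0)\to d(V)$. If $d(V)=\infty$, the single observation $X_1$ is a minimax estimator for every $n$, even if the errors are required to be strictly stationary.

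So far, the least favorable errors may depend on $n$. The next result concerns a single error sequence. Let $\mathcal E$ be the set of uniformly bounded white noise sequences $(\varepsilon_i)_{i\in\mathbb N}$ whose covariance $\mathbb E[\varepsilon_i\otimes\varepsilon_i]$ does not depend on $i$.

**Theorem 6.** The following statements are equivalent.

1. $V$ is isomorphic to a Hilbert space.
2. Every $\varepsilon\in\mathcal E$ satisfies $\frac1n\sum_{i=1}^n\varepsilon_i\to0$ in probability.
3. For every $\varepsilon\in\mathcal E$, there are estimators of $\mu(\frac12)$, possibly depending on the law of $\varepsilon$, that are consistent uniformly over $\mathcal M_0$.

If they fail, there is an $\varepsilon\in\mathcal E$ for which $\tilde\mu_n(\frac12)$ is inconsistent for every $\mu\in\mathcal M_0$ and all deterministic bandwidths with $h_n\to0$ and $nh_n\to\infty$.

One might hope to restore consistency by letting higher-order correlations vanish too. Call bounded errors *white of order* $m\ge2$ if
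$$\mathbb E[q(\varepsilon_{i_1},\dots,\varepsilon_{i_k})]=0$$
for all $k\le m$ and all bounded $k$-linear forms $q$, whenever some index occurs exactly once among $i_1,\dots,i_k$. Centered $m$-wise independent errors are an example. A continuous polynomial $P$ on $V$ is called *separating* if $P(0)=0$ and $\inf_{\|v\|=1}P(v)>0$.

**Theorem 7.** Consider the class of errors that are white of order $m$ and bounded by $1$.

1. If $V$ has no separating polynomial of degree at most $m$, the minimax risk for a constant trend equals $1$ for every $n$.
2. If $V$ has a homogeneous separating polynomial of degree at most $m$, this risk is $\mathcal O(n^{-1/2})$. Further, for fixed $t\in(0,1)$ and $h_n=n^{-1/7}$, the risks of $\tilde\mu_n(t)$ and $\widetilde{D\mu}_n(t)$ over $\mathcal M_0$ are $\mathcal O(n^{-3/7})$ and $\mathcal O(n^{-2/7})$.

If a separating polynomial has homogeneous parts $P_1,\dots,P_m$, then $\sum_kP_k^{2\cdot m!/k}$ is homogeneous and separating. Hence some finite order of whiteness suffices if and only if $V$ has a separating polynomial.

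A different remedy is to smooth in space as well as in time. Suppose that $V$ has a Schauder basis with partial sum projections $\Pi_j$ and ranges $E_j$, where $\Pi_0=0$. Let $B=\sup_j\|\Pi_j\|$. For a positive sequence $b_j\searrow0$, define
$$\mathcal M_b=\big\{\mu\in\mathcal M_0:\ \|\mu(t)-\Pi_j\mu(t)\|\le b_j\text{ for all }t\in[0,1],\ j\ge0\big\}.$$

**Corollary 8.** Let Assumption 1 hold, let $n\ge n_0$ and set $\tau_n(E_0)=0$. Up to constants depending only on $J$, $K$ and $B$,
$$\mathcal R_{n,p}(\mathcal M_b,T_0)\asymp\inf_{j\ge0}\max\{b_j,\ \tau_n(E_j)^3\}.$$
The rate is attained by $\Pi_j\tilde\mu_n$ for suitable $j$ and $h_n$.

## 3 Examples

### 3.1 Real-Valued and Discretized Data

For $V=\mathbb R$, or any Hilbert space, Theorem 4 yields the familiar pointwise rate $n^{-3/7}$. The uniform rate is $n^{-3/8}$, which is polynomially slower than the rate $(\log n/n)^{3/7}$ for independent Gaussian errors (Stone, 1982). Additional moments do not help, since the lower bound holds for bounded errors.

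Next, consider video frames with $N$ pixels and the $\ell_r$-norm. Here $d(\ell_r^N)^2=N^{|1-2/r|}$ (Tomczak-Jaegermann, 1989), and Theorem 4 allows $N$ to grow with $n$. For the mean absolute error and the supremum norm, uniformly consistent estimation over $\mathcal M_0$ is therefore possible if and only if $n/N\to\infty$. For the Euclidean norm, the resolution plays no role.

### 3.2 Function Spaces

Let $V=L^r([0,1])$ with $1\le r<\infty$, or $V=C([0,1])$, which we associate with $r=\infty$. For $r\ne2$ we have $d(V)=\infty$, so no estimator is uniformly consistent under white noise. For $2<r<\infty$, the space has type 2 and independent errors yield the pointwise rate $n^{-3/7}$. Thus two error sequences with vanishing autocovariances can behave entirely differently.

For bounded errors that are white of order $m$, the value $\mu(t)$ at an interior point can be estimated consistently, uniformly over $\mathcal M_0$ and the errors, if and only if $r$ is an even integer with $r\le m$. Indeed, in this case $\int v^r$ is a homogeneous separating polynomial. For the converse, note that $L^r([0,1])$ contains $\ell_r$ and $C([0,1])$ contains $\ell_1$. The space $\ell_r$ has no separating polynomial unless $r$ is an even integer, and none of degree less than $r$ (Kurzweil, 1954; Bonic and Frampton, 1966).

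Finally, take the Haar basis of $L^r([0,1])$ or the Faber–Schauder basis of $C([0,1])$. Then $E_j$ is isometric to $\ell_r^j$. For $b_j=(j+1)^{-s}$ with $s>0$, Corollary 8 gives the minimax rate
$$n^{-1/(\gamma/3+|1-2/r|/s)} .$$

## 4 Proofs

Tensor products are algebraic and carry the projective norm $\|\cdot\|_\pi$, so that the continuous linear functionals on $V^{\otimes k}$ are the bounded $k$-linear forms. A random variable is *simple* if it takes finitely many values. We begin with three elementary facts.

First, every bounded bilinear form $q$ satisfies
$$\inf_{\|v\|=1}q(v,v)\le d(V)^{-2}\sup_{\|v\|\le1}q(v,v). \tag{4}$$
Indeed, if the left-hand side is positive, then $\sqrt{q(v,v)}$ is an equivalent Hilbert norm.

Second, for every $m$ there is a symmetric random vector $\xi\in[-1,1]^m$ with
$$\mathbb E[\xi_i\xi_j]=-1/m\qquad(i\ne j). \tag{5}$$
For odd $m$, take a uniformly distributed sign vector with sum $\pm1$. For even $m$, take one with sum $0$ and multiply it by $\sqrt{1-1/m}$.

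Third, let $|\cdot|$ be a Hilbert norm with $\|\cdot\|\le|\cdot|\le\Delta\|\cdot\|$. White noise satisfies (2) with $\Lambda=1$. Summing (2) over the coordinates of an orthonormal basis gives
$$\mathbb E\Big|\sum_iw_i\varepsilon_i\Big|^2\le\Lambda\Delta^2\sum_iw_i^2 . \tag{6}$$
The upper bounds in Theorems 4 and 5 and Corollary 8 use whiteness only through (6), which justifies the last claim of Remark 2.

**Proposition 9.** Let $u_{ij}\in V\otimes V$, for $1\le i<j\le n$, satisfy $\sum_{i<j}\|u_{ij}\|_\pi<\delta^2$. Then there is a simple symmetric $N\in V^n$ with $\|N_i\|\le\delta$ and $\mathbb E[N_i\otimes N_j]=u_{ij}$ for all $i<j$.

*Proof.* Write $u_{ij}=\sum_lc_{ijl}\,y_{ijl}\otimes z_{ijl}$ with unit vectors and non-negative coefficients of total sum less than $\delta^2$. With probability $c_{ijl}/\delta^2$, set $N_i=\delta y_{ijl}$, $N_j=\delta z_{ijl}$ and all other entries to $0$. With the remaining probability, set $N=0$. Finally, multiply $N$ by an independent random sign. ∎

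The next statement is a version, with almost sure bounds, of the duality behind the criteria of Lindenstrauss and Pełczyński (1968) and Kwapień (1972).

**Proposition 10.** For every $\delta>0$, there are simple symmetric $Y,Z\in V$ with
$$\mathbb E[Z\otimes Z]=\mathbb E[Y\otimes Y],\qquad1-\delta\le\|Z\|\le1+\delta,\qquad\|Y\|\le d(V)^{-1}+\delta .$$

*Proof.* The convex hulls of $\{z\otimes z:\|z\|=1\}$ and $\{y\otimes y:\|y\|\le d(V)^{-1}\}$ have distance $0$. Otherwise, the Hahn–Banach theorem would give a form violating (4). Hence there are simple symmetric $Z_0,Y_0$ with $\|Z_0\|=1$ and $\|Y_0\|\le d(V)^{-1}$, such that $u=\mathbb E Z_0^{\otimes2}-\mathbb E Y_0^{\otimes2}$ satisfies $\|u\|_\pi<\delta^2$.

By Proposition 9, $u=\mathbb E[N_1\otimes N_2]$ with $\|N_i\|\le\delta$, and we take $N$ independent of $(Z_0,Y_0)$. Since $u$ is a symmetric tensor,
$$u=\mathbb E\big(\tfrac{N_1+N_2}2\big)^{\otimes2}-\mathbb E\big(\tfrac{N_1-N_2}2\big)^{\otimes2}.$$
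The claim follows with $Z=Z_0+\frac{N_1-N_2}2$ and $Y=Y_0+\frac{N_1+N_2}2$. ∎

We also need the standard flat prior argument for location models.

**Proposition 11.** Let $Z\in V$ be simple and symmetric, and let $\delta>0$. Then there is a simple $\theta\in V$, independent of $Z$, such that every map $g:V\to V$ satisfies
$$\mathbb E\|g(\theta+Z)-\theta\|^2\ge(1-\delta)\,\mathbb E\|Z\|^2 .$$

*Proof.* Let $z_1,\dots,z_s$ be the values of $Z$. Put $\theta_a=\sum_ja_jz_j$, and let $\theta=\theta_a$ with $a$ uniform on $\{1,\dots,L\}^s$. On the event $Z=z_j$, substitute $a'=a+e_j$, and keep only the terms with $a'\in\{2,\dots,L\}^s$. This gives
$$\mathbb E\|g(\theta+Z)-\theta\|^2\ge L^{-s}\sum_{a'\in\{2,\dots,L\}^s}\mathbb E\|g(\theta_{a'})-\theta_{a'}+Z\|^2\ge\big(1-\tfrac1L\big)^s\,\mathbb E\|Z\|^2,$$
because $\mathbb E\|v+Z\|^2\ge\mathbb E\|Z\|^2$ by symmetry and convexity. Now choose $L$ large. ∎

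**Proposition 12.** Let $p=\infty$, let $E\ne\{0\}$ be a closed subspace of $V$, and let $0<h\le\tau_n(E)$. For every contrast $F$, there is an $E$-valued $\mu\in\mathcal M_0$ with
$$F(\boldsymbol\mu)\le1,\qquad\sup_t\|\mu(t)\|\le h^3,\qquad\|T_k\mu\|\ge c\,h^{3-k}\quad(k=0,1),$$
where $c>0$ depends only on $J$.

*Proof.* Fix a smooth $\psi$ supported in $[-1,1]$, with $|\psi^{(j)}|\le1$ for $0\le j\le3$ and $\psi(0)\psi'(0)\ne0$. Choose $L=\lfloor\frac{t_1-t_0}{2h}\rfloor+1$ points $s_l\in J$ with spacing $2h$, and define
$$\varphi_l=h^3\psi\big(\tfrac{\cdot-s_l}h\big),\qquad I_l=\big\{i:\ |\tfrac in-s_l|<h\big\}.$$
The sets $I_l$ are disjoint, and $\varphi_lv\in\mathcal M_0$ for every unit vector $v$.

Let $B_l$ be the set of $x\in V^n$ that vanish outside $I_l$ and satisfy $\max_i\|x_i\|\le1$. Put $\kappa_l=\sup_{B_l}(-Q)\ge0$. For $x^{(l)}\in B_l$ and independent random signs $\eta_l$, condition (3) gives
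$$\sum_lQ(x^{(l)})=\mathbb E\,Q\Big(\sum_l\eta_lx^{(l)}\Big)\ge-1 .$$
Thus $\sum_l\kappa_l\le1$, and we fix an $l$ with $\kappa_l\le1/L$.

If $|I_l|\le1$, then $Q$ vanishes on $B_l$. Otherwise $|I_l|\le4nh$, and (5) yields
$$-\kappa_l\le\mathbb E\,Q\big((\xi_ix_i)_i\big)=-Q(x)/|I_l|\qquad\text{for }x\in B_l .$$
In both cases $Q\le4nh/L$ on $B_l$. Hence
$$Q(\boldsymbol\varphi_lv)\le4nh^7/L\le Cnh^\gamma\qquad\text{for }\|v\|\le1,$$
with $C\ge1$ depending only on $J$. Since $nh^\gamma\le d(E)^2$, inequality (4) in the space $E$ provides a unit vector $v\in E$ with $Q(\boldsymbol\varphi_lv)\le2C$. The trend $\mu=\varphi_lv/\sqrt{2C}$ has the required properties, as evaluation at $s_l$ shows. ∎

**Proof of Theorem 3.**

*Upper bound.* Since $V^n$ is separable, there are $\nu_1,\nu_2,\ldots\in\mathcal M$ whose vectors $\boldsymbol\nu_l$ are dense in $\{\boldsymbol\nu:\nu\in\mathcal M\}$. As $F$ is continuous, the first $\nu_l$ that comes within $\frac12$ of the infimum is a minimum contrast estimator.

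Let $\hat\varepsilon=X-\hat{\boldsymbol\mu}_F$ and $\Phi=F(\varepsilon)+\frac12$, so that $F(\varepsilon),F(\hat\varepsilon)\le\Phi$. The trend $\nu=(\hat\mu_F-\mu)/2$ lies in $\mathcal M$, and $\boldsymbol\nu=(\varepsilon-\hat\varepsilon)/2$. Clearly $\|\boldsymbol\nu\|_\lambda^2\le\Phi$. By the parallelogram identity and (3),
$$Q(\boldsymbol\nu)=\tfrac12Q(\varepsilon)+\tfrac12Q(\hat\varepsilon)-Q\big(\tfrac{\varepsilon+\hat\varepsilon}2\big)\le\Phi+\big\|\tfrac{\varepsilon+\hat\varepsilon}2\big\|_\lambda^2\le2\Phi .$$
Since $2\Phi\ge1$, the trend $\nu/\sqrt{2\Phi}$ belongs to $\mathcal M$ and has contrast at most $1$. Therefore
$$\|T\hat\mu_F-T\mu\|_W^2\le8\,\Phi\,\omega(F)^2 .$$
By (3), $F\le Q+2\|\cdot\|_\lambda^2$. Whiteness gives $\mathbb EQ(\varepsilon)=0$, and Jensen's inequality gives $\mathbb E\|\varepsilon\|_\lambda^2\le1$. Thus $\mathbb E\Phi\le\frac52$, and the squared risk is at most $20\,\omega(F)^2$.

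*Lower bound.* The plan is to find a random trend with a large target that becomes white noise after adding an independent perturbation. Let $0<\rho<\omega$ and $\delta>0$, and put $\mathcal S=\{\zeta\in\mathcal M:\|T\zeta\|_W\ge\rho\}$. By the definition of $\omega$,
$$\text{for every contrast }F,\text{ some }\zeta\in\mathcal S\text{ satisfies }F(\boldsymbol\zeta)\le1. \tag{7}$$
Write $\Gamma(x)=(x_i\otimes x_j)_{i<j}$, and equip such arrays with the sum of the projective norms. First let $p<\infty$. We claim that the convex hull $\mathcal C$ of the points
$$\Big(\Gamma(\boldsymbol\zeta)+\Gamma(x),\ \big(\|\boldsymbol\zeta_i\|^p+\|x_i\|^p\big)_{i=1}^n\Big),\qquad\zeta\in\mathcal S,\ x\in V^n,$$
meets the open convex set $\mathcal U=\{(u,a):\|u\|<\delta^2,\ \max_ia_i<2+\delta\}$.

Suppose not. Then a non-zero continuous functional separates the two sets. It consists of bilinear forms $q_{ij}$, which define a form $Q$, and a vector $\lambda\in\mathbb R^n$. Since $\mathcal U$ is unbounded below in each $a_i$, we have $\lambda_i\ge0$. For all $\zeta\in\mathcal S$ and $x\in V^n$,
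$$Q(\boldsymbol\zeta)+Q(x)+\sum_i\lambda_i\big(\|\boldsymbol\zeta_i\|^p+\|x_i\|^p\big)\ge\delta^2\max_{i<j}\|q_{ij}\|+(2+\delta)\sum_i\lambda_i>0. \tag{8}$$
The average of $Q(\pm x_1,\dots,\pm x_n)$ over all signs is $0$, so $Q\ge0$ implies $Q=0$. If $\lambda=0$, then (8) shows that $Q$ is bounded below. By homogeneity $Q\ge0$, hence $Q=0$, which contradicts (8). We may thus normalize $\sum_i\lambda_i=1$.

By (8), the number $\kappa=\sup\{-Q(x):\|x\|_\lambda\le1\}$ is finite, and $Q\ge-\kappa\|\cdot\|_\lambda^2$ by homogeneity. If $\kappa>0$, then $Q/\kappa$ satisfies (3). If $\kappa=0$, then $Q=0$. In either case, (7) provides $\zeta\in\mathcal S$ with $Q(\boldsymbol\zeta)\le\kappa$ and $\|\boldsymbol\zeta\|_\lambda\le1$. For this $\zeta$, the infimum of the left-hand side of (8) over $\|x\|_\lambda\le1$ is at most $\kappa-\kappa+2=2$. The right-hand side exceeds $2$, and the claim follows.

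Consequently, there are simple random elements $\zeta\in\mathcal S$ and $N\in V^n$ with
$$\|\mathbb E\Gamma(\boldsymbol\zeta)+\mathbb E\Gamma(N)\|<\delta^2,\qquad\|\boldsymbol\zeta_i\|_{L^p}+\|N_i\|_{L^p}\le2^{1-1/p}(2+\delta)^{1/p}\le2+\delta. \tag{9}$$

For $p=\infty$, omit the second component of $\mathcal C$ and $\mathcal U$, and admit only $\boldsymbol\zeta$ and $x$ whose entries lie in the unit ball. Such a $\zeta$ exists by (7). Separation would give $Q(\boldsymbol\zeta)+Q(x)\ge\delta^2\max_{i<j}\|q_{ij}\|>0$, whereas the same choice of $\zeta$ and $x$ makes the infimum at most $\kappa-\kappa=0$. So (9) holds again.

Only the marginal laws enter (9). We may therefore take $\zeta$ and $N$ independent and, after multiplication by random signs, symmetric. By Proposition 9, there is an independent, simple, symmetric $N'$ with $\|N_i'\|\le\delta$ and $\mathbb E\Gamma(N')=-\mathbb E\Gamma(\boldsymbol\zeta)-\mathbb E\Gamma(N)$. With $c=(2+2\delta)^{-1}$, the errors
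$$\varepsilon=c\,(\boldsymbol\zeta+N+N')$$
satisfy part 1 of Assumption 1.

We finish by exchanging signal and noise, as for arbitrarily varying channels (Blackwell et al., 1960). Let $\zeta'$ be an independent copy of $\zeta$, and use the prior $\mu=c\zeta'\in\mathcal M$. The data $X=c(\boldsymbol\zeta'+\boldsymbol\zeta+N+N')$ do not change if $\zeta$ and $\zeta'$ are swapped. Hence every estimator satisfies
$$2\,\mathbb E\|\hat T-cT\zeta'\|_W=\mathbb E\|\hat T-cT\zeta'\|_W+\mathbb E\|\hat T-cT\zeta\|_W\ge c\,\mathbb E\|T\zeta-T\zeta'\|_W\ge c\rho,$$
where the last step uses $\mathbb E[T\zeta']=0$ and Jensen's inequality. Let $\delta\to0$ and $\rho\to\omega$. ∎

**Proof of Theorem 4.** The risk is non-increasing in $p$. The lower bound therefore follows from Theorem 3 and Proposition 12 with $E=V$ and $h=\tau_n(V)$.

For the upper bound, write $h=h_n$ and $\tau=\tau_n(V)$, and note that $\tau\ge n^{-1/7}$. Uniformly on $J$, we have $S_\ell=\int u^\ell K(u)\,\mathrm du+\mathcal O(\frac1{nh})$, and $S_\ell$ is Lipschitz continuous in $t$ with constant $\mathcal O(1/h)$. For $n\ge n_0$, the denominator $S_0S_2-S_1^2$ is bounded away from $0$. Thus the Jackknife estimator of $D^k\mu(t)$ equals $\sum_iw_i(t)X_i$, with Lipschitz continuous weights that vanish for $|\frac in-t|>h$ and satisfy
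$$|w_i(t)|\le\frac C{nh^{k+1}},\qquad|w_i'(t)|\le\frac C{nh^{k+2}}\quad\text{almost everywhere}. \tag{10}$$

The estimators reproduce affine trends and their derivatives. Applied to the function $(\cdot-t)^2$, the weights of $\hat\mu_h(t)$ and $\widehat{D\mu}_h(t)$ give, respectively,
$$h^2\,\frac{S_2^2-S_1S_3}{S_0S_2-S_1^2}=h^2\!\int u^2K(u)\,\mathrm du+\mathcal O\big(\tfrac hn\big),\qquad h\,\frac{S_0S_3-S_1S_2}{S_0S_2-S_1^2}=\mathcal O\big(\tfrac1n\big).$$
The term of order $h^2$ cancels in $\tilde\mu_n$. By Taylor's formula and (10),
$$\sup_{\mu\in\mathcal M_0}\ \sup_{t\in J}\Big\|\sum_iw_i(t)\mu\big(\tfrac in\big)-D^k\mu(t)\Big\|\le C\Big(h^{3-k}+\frac{h^{1-k}}n\Big), \tag{11}$$
which is at most $C\tau^{3-k}$.

It remains to bound $G(t)=\sum_iw_i(t)\varepsilon_i$. If $\tau=1$, then $\sup_J\|G\|\le\frac Cn\sum_i\|\varepsilon_i\|$, which has a bounded second moment. Otherwise, choose a Hilbert norm with $\Delta=2d(V)$, and use
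$$\sup_J|G|^2\le|G(t_0)|^2+2\int_J|G(t)|\,|G'(t)|\,\mathrm dt .$$
By (6) and (10), $\mathbb E|G(t)|^2\le Cd(V)^2/(nh^{2k+1})$ and $\mathbb E|G'(t)|^2\le Cd(V)^2/(nh^{2k+3})$. The Cauchy–Schwarz inequality now yields, for both values of $\gamma$,
$$\mathbb E\sup_J\|G\|^2\le\frac{C\,d(V)^2}{nh^{2k+\gamma-6}}\le C\tau^{6-2k}.\qquad∎$$

**Proof of Theorem 5.** The upper bound follows by using $X_1$, or the sample mean together with (6).

For the lower bound, take independent $Y,Z$ from Proposition 10 and an independent $\xi$ from (5) with $m=n$. Define
$$\varepsilon_i=c\,\big(Z+\sqrt n\,\xi_iY\big),\qquad c^{-1}=1+\delta+\sqrt n\,\big(d(V)^{-1}+\delta\big). \tag{12}$$
Then $\|\varepsilon_i\|\le1$, and $\mathbb E[\varepsilon_i\otimes\varepsilon_j]=c^2(\mathbb E Z^{\otimes2}-\mathbb E Y^{\otimes2})=0$ for $i\ne j$. For the constant trend $\theta$, and given $(\xi,Y)$, any estimator is a function of $\theta+cZ$. By Proposition 11, the squared minimax risk is at least $c^2(1-\delta)^3$. Let $\delta\to0$.

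Now let $d(V)=\infty$. Construct blocks (12) of length $M>n$, concatenate independent copies, and shift the time index by an independent uniform variable on $\{1,\dots,M\}$. The result is strictly stationary white noise. With probability at least $1-n/M$, the indices $1,\dots,n$ fall into one block. Conditioning also on the shift gives the bound $(1-n/M)\,c^2(1-\delta)^3$. Let $\delta\to0$, so that $c\to1$, and then $M\to\infty$. ∎

**Proof of Theorem 6.** Statement 1 implies statement 2 by (6), and statement 3 by (6), (10) and (11).

Conversely, let $d(V)=\infty$. Fix a smooth $\psi\ge0$ supported in $[\frac14,\frac34]$, with $\psi(\frac12)>0$ and $|\psi^{(j)}|\le\frac12$ for $0\le j\le3$. For $k\ge1$, put $n_k=4^k$ and $\varphi_i^{(k)}=\psi(i/n_k)$. These sequences have disjoint supports. By Proposition 10, there are simple symmetric $Y_k,Z_k$ with equal covariances and
$$\tfrac12\le\|Z_k\|\le2,\qquad\|Y_k\|\le2^{-k}/n_k .$$
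Further, there is a centered real sequence $\xi^{(k)}$ with
$$|\xi_i^{(k)}|\le n_k,\qquad\mathbb E\big[\xi_i^{(k)}\xi_j^{(k)}\big]=n_k\mathbf 1(i=j)-\varphi_i^{(k)}\varphi_j^{(k)} .$$
To obtain it, apply the square root of this positive definite matrix to independent signs in the first $n_k$ coordinates, and use independent signs times $\sqrt{n_k}$ afterwards. Take all $Y_k$, $Z_k$ and $\xi^{(k)}$ independent, and define
$$\varepsilon_i=\sum_{k\ge1}\big(\varphi_i^{(k)}Z_k+\xi_i^{(k)}Y_k\big).$$
The series converges absolutely and $\|\varepsilon_i\|\le2$. For every bounded bilinear $q$,
$$\mathbb E\,q(\varepsilon_i,\varepsilon_j)=\mathbf 1(i=j)\sum_kn_k\,\mathbb E\,q(Y_k,Y_k),$$
so $\varepsilon\in\mathcal E$.

For $n=n_k$, the mean of the errors is $a_kZ_k$ plus a term independent of $Z_k$, where $a_k\to\int\psi>0$. By symmetry of $Z_k$, its norm is at least $a_k/2$ with probability at least $\frac12$. Hence statement 2 fails.

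Still for $n=n_k$, use the prior $\mu=\psi Z_k'\in\mathcal M_0$, with an independent copy $Z_k'$ of $Z_k$. The data do not change if $Z_k$ and $Z_k'$ are swapped, and $\|Z_k-Z_k'\|\ge\frac12$ with probability at least $\frac12$. Thus every estimator of $\mu(\frac12)$ has an error of at least $\psi(\frac12)/4$ with probability at least $\frac14$. Hence statement 3 fails.

Finally, (11) holds whenever $h_n\to0$ and $nh_n\to\infty$, and the stochastic term of $\tilde\mu_n(\frac12)$ does not depend on $\mu$. Consistency for one $\mu\in\mathcal M_0$ would therefore imply uniform consistency, which we have just excluded. ∎

**Proof of Theorem 7.**

*Part 1.* The estimator $X_1$ has risk at most $1$. For the lower bound, note that $0$ lies in the closed convex hull of $\{(z,z^{\otimes2},\dots,z^{\otimes m}):\|z\|=1\}$. Otherwise, the Hahn–Banach theorem would give a separating polynomial of degree at most $m$ (a related duality appears in Deville, 1990). Hence there is a sequence of simple symmetric $Z$ with $\|Z\|=1$ and $\|\mathbb E Z^{\otimes k}\|_\pi\to0$ for $1\le k\le m$. All limits below are taken along this sequence, with $n$ and $m$ fixed.

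For a random $U\in V^n$ and a multi-index $\alpha\in\mathbb N_0^n$ with $1\le|\alpha|\le m$, let $M_\alpha(U)=\mathbb E\bigotimes_iU_i^{\otimes\alpha_i}$. Call $\alpha$ *single* if some $\alpha_i$ equals $1$. Then $U$ is white of order $m$ if $M_\alpha(U)=0$ for all single $\alpha$.

We start with $U=(Z,\dots,Z)$, for which all $M_\alpha(U)$ tend to $0$. We remove the single moments one at a time, in order of increasing $|\alpha|$. Suppose that those of order less than $k$ vanish, and let $\alpha$ be single with $|\alpha|=k$. The tensor $M_\alpha(U)$ is symmetric within each group of $\alpha_i$ factors. Take a nearly optimal projective representation, symmetrize it within the groups and apply the polarization formula. This yields
$$-M_\alpha(U)=\delta\,\mathbb E\bigotimes_iv_i^{\otimes\alpha_i},\qquad0\le\delta\le C_m\|M_\alpha(U)\|_\pi,$$
with simple random vectors $v_i$ in the unit ball. Signs are absorbed by a factor with $\alpha_i=1$.

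Next, there is a random $\xi\in[-1,1]^n$ with $c_\alpha=\mathbb E\xi^\alpha>0$ and $\mathbb E\xi^{\alpha'}=0$ for all other single $\alpha'$. Indeed, all single moments of the uniform distribution vanish. We perturb its density by a small polynomial that is orthogonal to all monomials of degree at most $m$ except $x^\alpha$.

Take $\xi$, $v$ and $U$ independent, and put $N_i=(\delta/c_\alpha)^{1/k}\xi_iv_i$. Then $M_\alpha(N)=-M_\alpha(U)$, and all other single moments of $N$ vanish. For single $\alpha'$ with $|\alpha'|\le k$,
$$M_{\alpha'}(U+N)=M_{\alpha'}(U)+M_{\alpha'}(N),$$
because every mixed term in the expansion has a single moment of $U$ or $N$ of order less than $k$ as a factor. Replacing $U$ by $U+N$ therefore removes $M_\alpha$ and preserves the earlier steps. Since $\|N_i\|\le(\delta/c_\alpha)^{1/k}\to0$, all moments of $U+N$ up to order $m$ still tend to $0$.

After finitely many steps, we obtain errors $Z+N_i^*$ that are white of order $m$. Here $N^*$ is independent of $Z$ and uniformly bounded by a number $\eta\to0$. Divide by $1+\eta$, condition on $N^*$ and apply Proposition 11. This shows that the minimax risk is at least $1$.

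*Part 2.* By assumption, $\|v\|^k\le q(v,\dots,v)$ for a bounded $k$-linear form $q$ with $2\le k\le m$. Expand $q$ at $\sum_iw_i\varepsilon_i$ and take expectations. Only terms in which every index occurs at least twice remain. Since $\sum_i|w_i|^j\le(\sum_iw_i^2)^{j/2}$ for $j\ge2$, we obtain
$$\mathbb E\Big\|\sum_iw_i\varepsilon_i\Big\|^k\le C\Big(\sum_iw_i^2\Big)^{k/2}.$$
The claims follow with $w_i=1/n$, and from (10) and (11). ∎

**Proof of Corollary 8.** The estimator $0$ has risk at most $b_0$. For $j\ge1$, the data $\Pi_jX_i/B$ follow model (1) in $E_j$, with a trend in $\mathcal M_0$ and errors satisfying Assumption 1. By Theorem 4 for $E_j$, with the corresponding bandwidth, the risk of $\Pi_j\tilde\mu_n$ is at most $b_j+BC\,\tau_n(E_j)^3$.

Conversely, let $j\ge1$ be the first index with $\tau_n(E_j)^3\ge b_j$, and define $h$ by $h^3=\min\{b_{j-1},\tau_n(E_j)^3\}$. The two entries of this minimum are the terms with indices $j-1$ and $j$ in the claimed infimum, so $h^3$ is at least that infimum. For any contrast, let $\mu$ be the trend from Proposition 12 with $E=E_j$. It takes values in $E_j$ and is bounded by $b_{j-1}$, so $\mu/(1+B)\in\mathcal M_b$. Hence $\omega\ge ch^3/(1+B)$ for $p=\infty$, and Theorem 3 completes the proof. ∎
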